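# Active Automata Learning with Differentially Private Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^\lambda$ algorithm of Howar and Steffen never copies a piece of a counterexample into its data structure. Its conjectures can nevertheless disclose a counterexample completely. We determine how many counterexamples a learner needs if its sequence of conjectures must be $\varepsilon$-differentially private with respect to each word the teacher supplies. Membership queries go to a trusted system and are not published. For targets with $n$ states and $k\ge2$ inputs, and for $\varepsilon\le1$, we give a private learner that runs in expected polynomial time and, with high probability, receives only $O(n\log k/\varepsilon)$ counterexamples. The teacher may be adaptive, the number of rounds is unbounded, and $n$ is unknown. The bound is optimal up to a constant factor for learners with at most $Q\le k^{n/120}$ membership queries, where $Q$ is at least a small polynomial in $n$, $k$ and $1/\varepsilon$. This holds even under $(\varepsilon,\delta)$-privacy with $\delta\le\varepsilon/(2Q)$. Under the same assumptions, private PAC learning with error $\alpha\le1/8$ takes $\Theta(n\log k/(\alpha\varepsilon))$ samples. The upper bounds extend to weighted automata over any field.

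**Keywords:** Active Automata Learning · Minimally Adequate Teacher · Differential Privacy · Lower Bounds

## 1 Introduction

How much of a counterexample does a learner have to keep? Classical algorithms store its prefixes or one of its suffixes [2,21]. Howar and Steffen [12] showed that neither is necessary. Their $L^\lambda$ algorithm uses a counterexample only to decide where its search for states should continue, and it builds all prefixes and suffixes itself. They also point to the lack of lower bounds for such algorithms.

The independence that $L^\lambda$ achieves is syntactic. Suppose the target accepts a single long word $w$. The first conjecture rejects everything, and after one counterexample the conjecture accepts $w$. Anyone who sees it can tell that $w$ was supplied. This matters when counterexamples are recorded user sessions and the models are handed to others.

We ask for independence in the semantic sense of differential privacy [9]: changing one word of the teacher should hardly change the distribution of all conjectures ever made. Efficient learnability does not give this for free. Without membership queries, and under cryptographic assumptions, some efficiently online learnable classes have no efficient private learner [6].

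We show that automata can be learned privately and efficiently, and we determine the cost in counterexamples up to a constant factor.

- The $L^\pi$ algorithm ($\pi$ for private) is $\varepsilon$-private and runs in expected polynomial time. With high probability it receives $O(n\log k/\varepsilon)$ counterexamples (Theorem 1). For fixed $k$ and $\varepsilon$, this is the order of the equivalence query bound of $L^\lambda$.
- Every private learner needs $\Omega(n\log k/\varepsilon)$ counterexamples if its budget of membership queries lies in the range stated in Theorem 2. This range excludes exhaustive search.
- Matching bounds hold for PAC learning, and the upper bounds carry over to weighted automata (Corollary 2, Theorems 2 and 3).

The algorithm lets counterexamples vote on where the search continues. Counterexamples may be pairwise different, but a vote does not distinguish equivalent prefixes of the same depth. A small automaton therefore forces many votes to coincide.

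The guarantee covers the conjectures and the observation table. It does not cover the membership queries, which contain suffixes of counterexamples. The intended setting is a learner that tests its own copy of the system, or the system that produced the sessions.

**Outline.** Section 2 fixes notation. Section 3 defines the model and discusses earlier work. Section 4 presents and analyzes $L^\pi$, and Section 5 illustrates it. The lower bounds are proved in Section 6, and weighted automata are treated in Section 7.

## 2 Semantic Functions and Automata

Let $\Sigma$ be an alphabet of size $k\ge2$. We write $\langle\rangle$ for the empty word and $\Sigma^{\le j}$ for the set of words of length at most $j$. Logarithms without a base are binary.

A Moore machine computes a *semantic function* $\mathcal L$ on $\Sigma^*$, which maps a word to the output of the state it reaches. An *acceptor* is a Moore machine with outputs $0$ and $1$. The semantic function of a Mealy machine maps a nonempty word to the output of its last transition. We use the same letter for a machine and its semantic function.

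To treat both models at once, let $V_0=\{\langle\rangle\}$ for Moore machines and $V_0=\Sigma$ for Mealy machines. For Mealy machines, *suffix* always means nonempty suffix.

**Congruences.** Write $u\equiv u'$ if $\mathcal L(uv)=\mathcal L(u'v)$ for all words $v$ (nonempty in the Mealy case). This is the Nerode congruence, and $u\equiv u'$ implies $ua\equiv u'a$. Its index $n$ is the number of states of the canonical machine for $\mathcal L$.

## 3 Private MAT Learning

**The Model.** The learner may ask *membership queries* for values of the target $\mathcal L$ at any time. In round $t=1,2,\dots$ it publishes a conjecture $\mathcal H_t$, and the teacher supplies a word $x_t$ of length at most $m$. The round is a *mistake*, and $x_t$ is a *counterexample*, if $\mathcal H_t(x_t)\ne\mathcal L(x_t)$. Conjectures may be repeated.

For a given target, a *teacher* is a sequence of functions, the $t$-th of which maps $\mathcal H_1,\dots,\mathcal H_t$ to $x_t$. Randomized teachers are mixtures of these. Angluin's minimally adequate teacher (MAT) [2] is the special case in which a counterexample is supplied whenever one exists. Rounds are then equivalence queries. We allow other words too, so that privacy also hides whether a word was a counterexample.

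**Definition 1.** *Two teachers are* adjacent *if their functions agree in all rounds but one. A learner is $(\varepsilon,\delta)$-private if for every target, every $T$, every two adjacent teachers and every set $E$ of sequences of $T$ conjectures, the probabilities of $(\mathcal H_1,\dots,\mathcal H_T)\in E$ under the two teachers satisfy*
$$\Pr[E]\le e^{\varepsilon}\,{\Pr}'[E]+\delta .$$
*For $\delta=0$ the learner is called $\varepsilon$-private.*

This is differential privacy for adaptively chosen streams [13], with the target held fixed. A *PAC learner* receives a sample of independent words from an unknown distribution and publishes one conjecture. Its *error* is the probability that the conjecture is wrong on a fresh word. It is private if the inequality above holds for all samples that differ in one word.

**Earlier Work.** We know of no earlier published private learner for automata in the MAT model. Private methods exist for event logs in process mining [18], for language identification in the limit [20], and for efficiently learning decision lists and halfspaces [7].

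Generic private learners apply to acceptors by enumerating all $2^{\Theta(D)}$ of them, where $D=kn\log n$. This gives $O(D/(\alpha\varepsilon))$ samples for PAC learning [15] and the mistake bounds of Asi et al. [3] in Fig. 1. Lyu [17] obtains a mistake bound polynomial in the Littlestone dimension against oblivious teachers, which fix their words in advance. These learners solve a different problem, since they have no membership queries and also protect labels. In that setting, mistake bounds must in general grow with the number $T$ of rounds [8], and learning acceptors is cryptographically hard even without privacy [16].

| Learner | Membership queries | Teacher | Privacy | Time | Mistakes |
|---|---|---|---|---|---|
| $L^*$, $L^\lambda$ [2,12] | yes | adaptive | none | polynomial | $O(n)$ |
| Asi et al. [3] | no | oblivious | $\varepsilon$ | exponential | $O((D^2+D\log T)/\varepsilon)$ |
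| Asi et al. [3] | no | oblivious | $(\varepsilon,\delta)$ | exponential | $\tilde O(D^{3/2}/\varepsilon)$ |
| $L^\pi$ | yes | adaptive | $\varepsilon$ | expected polynomial | $O(n\log k/\varepsilon)$ |

**Fig. 1.** Bounds for acceptors at constant confidence. The notation $\tilde O$ hides logarithmic factors in $T$ and $1/\delta$.

Our construction builds on several known ideas:

- Lazy expansion, and a pool of words kept until their evidence has been absorbed, come from $L^\lambda$ [12].
- Locating an error by a suffix of the counterexample follows Rivest and Schapire [21].
- Trading membership queries for equivalence queries is due to Balcázar et al. [4].
- The privacy mechanism is a variant of that of Ghazi et al. [10], who combine subsampling with one-sided threshold tests. It charges an individual only for decisions it supported, as in [11,14].

What is new is the voting rule and its analysis, in particular Lemmas 3, 4 and 7. They show that $O(\log k)$ admitted counterexamples per state suffice, although each step of the search chooses among polynomially many words.

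## 4 The $L^\pi$ Algorithm

The algorithm has a privacy parameter $0<\varepsilon\le1$ and a confidence parameter $0<\beta\le1/2$. Put
$$q=\varepsilon/5,\qquad \gamma=7\lceil\log k\rceil .$$

**Data Structure.** A *configuration* consists of a prefix-closed set $P$ of short prefixes, a set $V\supseteq V_0$ of suffixes, and a lookahead $d\ge1$. All three only grow. Let
$$P_j=P\cdot\Sigma^{\le j},\qquad U=P_{2d},\qquad I=P_{2d-1}.$$
The *depth* of a word $u$ is the least $j$ with $u\in P_j$. It is the number of letters that follow the longest prefix of $u$ in $P$. The *row* of $u$ is $\operatorname{row}(u)=(\mathcal L(uv))_{v\in V}$. Let $r$ be the number of distinct rows of words in $P$, so $r\le n$.

A configuration is *stable* if the following conditions hold.

- **(S1)** Every word in $U$ has the row of some word in $P$.
- **(S2)** If $u,u'\in I$ have equal rows, then so do $ua$ and $u'a$, for all $a\in\Sigma$.

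The operation Expand$(u)$ adds $u$ and its prefixes to $P$. The next procedure restores stability and adjusts the lookahead to a step counter $s$.

> **Procedure Stabilize.** Apply the first applicable rule until none applies.
> 1. If $u\in U$ violates (S1), call Expand$(u)$.
> 2. If $u,u',a$ violate (S2), choose $v\in V$ with $\mathcal L(uav)\ne\mathcal L(u'av)$ and add $av$ to $V$.
> 3. If $k^d<(s+r)/\beta$, increase $d$ by one.

All choices follow a fixed order. Rule 1 increases $r$. After rule 2, the words of $U$ have more distinct rows than those of $P$ had before. So either $r$ has increased or rule 1 applies next. Hence each of these two rules is applied at most $n$ times in the entire run, and Stabilize terminates.

**Conjectures.** A stable configuration defines a machine $\mathcal H$ with $|\mathcal H|=r$ states. Its states are the rows of $P$, and its initial state is $\operatorname{row}(\langle\rangle)$. For $u\in I$, the letter $a$ leads from $\operatorname{row}(u)$ to $\operatorname{row}(ua)$. Outputs are read from the columns in $V_0$. Conditions (S1) and (S2) make this well defined.

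Every nonempty word of $U$ has the form $ua$ with $u\in I$. By induction, $\mathcal H$ reaches $\operatorname{row}(u)$ on every $u\in U$. Thus, for $u,u'\in U$,
$$\mathcal H(uv)=\mathcal L(uv)\quad\text{for } v\in V_0, \tag{1}$$
$$\operatorname{row}(u)=\operatorname{row}(u')\ \Longrightarrow\ \mathcal H(uv)=\mathcal H(u'v)\quad\text{for every suffix } v. \tag{2}$$

**Analyzing Counterexamples.** Fix a stable configuration. A word $x$ is *open* if $\mathcal H(uv)\ne\mathcal L(uv)$ for some $u\in U$ and some suffix $v$ of $x$. Otherwise $x$ is *settled*. Every counterexample is open, but a word can stay open after it has ceased to be a counterexample.

For an open word $x$, let $v_x$ be the shortest such suffix, and put
$$Y_x=\{u\in U:\mathcal H(uv_x)\ne\mathcal L(uv_x)\}.$$
The *candidates* are the words of depth $d+1,\dots,2d$. The word $x$ *approves* a candidate $c$ if $c$ is a prefix of a word in $Y_x$. Approval depends only on $x$, the target and the configuration. All approvals of $x$ can be computed with $(m+1)|U|$ membership queries.

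**The Learning Algorithm.** The learner keeps an unpublished multiset $C$ of words, the *pool*. Each member has a *charge*. Let $N(c)$ be the number of members that approve $c$.

> **Procedure Vote.** For each price $p=2^{-\lceil\log s\rceil},\dots,\frac14,\frac12,1$ in increasing order, and for each candidate $c$ in a fixed order, *accept* the pair $(p,c)$ with probability
> $$\min\{1,\ (1+p)^{N(c)}\,2^{-\gamma d}\}.$$
> At the first acceptance, do the following and return.
> 1. Multiply the charge of every member that approves $c$ by $1+p$.
> 2. Remove all members with charge at least $2$. We call them *exhausted*.
> 3. Call Expand$(c)$.

> **Algorithm 1 ($L^\pi$).** Set $P=\{\langle\rangle\}$, $V=V_0$, $d=1$, $s=1$ and $C=\emptyset$, and call Stabilize. In each round $t$:
> 1. Publish the conjecture $\mathcal H_t$ of the current configuration and receive $x_t$.
> 2. If $x_t$ is a counterexample, *admit* it to $C$ with probability $q$, with charge $1$.
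> 3. Increase $s$ by one, call Stabilize, and remove all settled words from $C$.
> 4. Call Vote. If a pair was accepted, go back to step 3. Otherwise the round ends.

A widely approved candidate is accepted at a low price, so its supporters can vote again. The pool influences the configuration only through the random decisions in Vote.

**Correctness and Complexity.** The first four lemmas refer to a fixed stable configuration.

**Lemma 1.** *If $x$ is open, then $Y_x$ is nonempty and all its words have depth $2d$.*

*Proof.* The set is nonempty by definition. By (1), $v_x\notin V_0$, so $v_x=av$ for a letter $a$ and a shorter suffix $v$ of $x$. If $u\in Y_x\cap I$, then $ua\in U$ and $\mathcal H(ua\cdot v)\ne\mathcal L(ua\cdot v)$. This contradicts the choice of $v_x$. □

An equivalence relation $\approx$ on $U$ *explains* an open word $x$ if $u\approx u'$ implies

- **(a)** $\operatorname{row}(u)=\operatorname{row}(u')$,
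- **(b)** $ua\approx u'a$ for all $a\in\Sigma$, provided that $u,u'\in I$, and
- **(c)** $\mathcal L(uv_x)=\mathcal L(u'v_x)$.

**Lemma 2.** *The Nerode congruence explains every open word. If an open word $x$ is settled in a later stable configuration, then $x$ is explained by equality of rows in that configuration, and in every stable configuration after it.*

*Proof.* The first claim is immediate. For the second, (a) holds because $V$ only grows. Condition (b) holds by (S2) in the later configuration, because $I$ only grows.

Let $\mathcal H'$ be the conjecture of the configuration in which $x$ is settled, and let $u,u'\in U$ have equal rows there. Since $U$ only grows and $v_x$ is a suffix of $x$, equation (2) gives
$$\mathcal L(uv_x)=\mathcal H'(uv_x)=\mathcal H'(u'v_x)=\mathcal L(u'v_x).$$
This is (c). It remains true when the rows are refined further. □

**Lemma 3.** *Let $\approx$ explain $x$, let $cz\in Y_x$, and let $c$ have depth $j\ge1$. If $c'\in P_j$ and $c'\approx c$, then $c'z\in Y_x$ and $c'$ has depth exactly $j$.*

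*Proof.* Since $c\notin P$, the words $c$ and $cz$ have the same longest prefix in $P$. Lemma 1 therefore gives $|z|=2d-j$. For every proper prefix $z'$ of $z$, both $cz'$ and $c'z'$ lie in $I$. Repeated use of (b) gives $c'z\approx cz$.

By (a) and (2), $\mathcal H(c'zv_x)=\mathcal H(czv_x)$. By (c), $\mathcal L(c'zv_x)=\mathcal L(czv_x)$. Hence $c'z\in Y_x$. This word has depth $2d$ by Lemma 1, so $c'$ has depth at least $j$. □

**Lemma 4.**

1. *Expanding a candidate approved by some open word increases the number of Nerode classes that meet $P$ by more than $d$. If an open word exists, then $n\ge2d$.*
2. *Let $X$ be a multiset of open words such that no candidate is approved by more than $\gamma d$ of them. If $\approx$ explains all of them and has at most $n'$ classes, then*
$$|X|\le\gamma\,(n'-|\mathcal H|),$$
*provided that $X$ is nonempty.*

*Proof.* (1) Let $c_1,\dots,c_{2d}$ be the prefixes of depth $1,\dots,2d$ of a word in $Y_x$. By Lemma 3 for the Nerode congruence, $c_j$ is not equivalent to any word in $P_{j-1}$. That set contains $P$ and $c_1,\dots,c_{j-1}$. So the $c_j$ lie in $2d$ distinct classes that do not meet $P$. Expanding $c_j$ with $j>d$ adds $j$ of them.

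(2) Let $n_j$ be the number of $\approx$-classes that meet $P_j$. By (a), $n_0\ge|\mathcal H|$. Fix $j$ with $d<j\le2d$. From each of the $n_j-n_{j-1}$ classes that meet $P_j$ but not $P_{j-1}$, choose a representative in $P_j$.

For $x\in X$, take the prefix of depth $j$ of a word in $Y_x$. By Lemma 3 it lies in one of these classes, and $x$ approves the representative of that class. Thus $|X|\le\gamma d\,(n_j-n_{j-1})$. Summing over the $d$ values of $j$ gives $|X|\le\gamma(n_{2d}-n_d)\le\gamma(n'-|\mathcal H|)$. □

We turn to the properties of a whole run.

**Lemma 5.** *$L^\pi$ is $\varepsilon$-private, even if all configurations are published.*

*Proof.* Consider two teachers that differ in round $i$. Let $\tau$ be a possible sequence of all decisions of Vote in the first $T$ rounds. Together with the target, $\tau$ determines every configuration, every pair tried, and every word $x_t$ with $t\ne i$. Toss an admission coin for each round in advance, and fix the coins of all rounds other than $i$.

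Given $\tau$, the approvals, charge and time of removal of a pool member do not depend on the other members. Let $\pi_0$ be the probability of $\tau$ when nothing is admitted in round $i$. This number is the same for both teachers. It is a product with one factor for each pair tried.

Admitting $x_i$ increases $N(c)$ by one when $x_i$ is in the pool and approves $c$, and it changes nothing else. The factor of a rejected pair therefore does not increase. The factor of an accepted pair $(p,c)$ increases by a factor of at most $1+p$, and only if the charge of $x_i$ is multiplied by $1+p$. A charge is below $2$ before each multiplication, so it never reaches $4$. Hence the probability of $\tau$ with $x_i$ admitted is at most $4\pi_0$.

Under either teacher, the probability of $\tau$ thus lies between $(1-q)\pi_0$ and $(1+3q)\pi_0$. Since $q\le1/5$,
$$\frac{1+3q}{1-q}\le1+5q\le e^\varepsilon .$$
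Average over the fixed coins and sum over $\tau$. □

Call an acceptance of $(p,c)$ *blind* if $N(c)=0$.

**Lemma 6.** *With probability at least $1-\beta/2$, no acceptance is ever blind. The expected running time of the first $T$ rounds is polynomial in $T$, $n$, $k$, $m$ and $1/\beta$.*

*Proof.* Consider the call of Vote with counter $s\ge2$, and put $\kappa=k^d$. Rule 3 ensures $s+r\le\beta\kappa\le\kappa/2$. So far Expand has been called at most $r$ times by Stabilize and at most $s-2$ times by Vote. Each call added at most $2d$ words. Using $2d\le\kappa$, we get
$$|P|\le2d(s+r)\le d\kappa,\qquad |U|\le2\kappa^2|P|\le\kappa^4 .$$
There are at most $s\le\kappa$ prices, and hence at most $\kappa^5$ pairs. A pair with $N(c)=0$ is accepted with probability $2^{-\gamma d}\le\kappa^{-7}$. Whatever happened before, this call makes a blind acceptance with probability at most $\kappa^{-2}\le\beta^2/s^2$. The sum over $s\ge2$ is less than $\beta^2\le\beta/2$.

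The total number $Z$ of blind acceptances satisfies $\mathbb E[2^Z]\le\prod_{s\ge2}(1+\beta^2/s^2)<2$. By Lemma 4(1), at most $n$ acceptances are not blind. Every call of Vote accepts a pair or ends a round, so $s\le1+T+n+Z$ during the first $T$ rounds. By rule 3, $\kappa\le k(s+n)/\beta$. The work is therefore polynomial in the stated parameters and $Z$, and each moment of $Z$ is bounded by a constant. □

The next lemma is the core of the bound. A word may be settled through the votes of others, without ever being charged. Such words are paid for by growth of the conjecture.

**Lemma 7.** *If no acceptance is blind, then at most $4\gamma n$ words are ever admitted.*

*Proof.* Fix $T$. Every word admitted in the first $T$ rounds is exhausted, removed as settled, or still in the pool after round $T$.

Since $1+p\ge2^p$ for $0\le p\le1$, a pair $(p,c)$ can be rejected only if
$$p\,N(c)<\gamma d. \tag{3}$$

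*Exhausted words.* An accepted pair satisfies $pN(c)<2\gamma d$. Indeed, if $p$ is the lowest price, then $pN(c)\le|C|/s\le1$. Otherwise $(p/2,c)$ was rejected in the same call, and (3) applies.

By Lemma 4(1), the values of $d$ at all acceptances sum to at most $n$. So the quantities $pN(c)$ sum to at most $2\gamma n$. For an exhausted word, the prices it was charged sum to at least $\ln2$, because $1+p\le e^p$. There are thus at most $2\gamma n/\ln2\le3\gamma n$ exhausted words.

*Settled words.* Consider the pool after step 2 of round $t$, and the configuration of $\mathcal H_t$. All members are open: the old ones survived the last execution of step 3, and a new one is a counterexample.

If $t>1$, the last call of Vote rejected every pair $(1,c)$ in this configuration. By (3), each candidate is approved by at most $\gamma d-1$ old members. For $t=1$ there are no old members. In both cases, each candidate is approved by at most $\gamma d$ members.

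Let $X_t$ consist of the members removed as settled in round $t$. By Lemma 2, all of them are explained by equality of rows in the configuration of $\mathcal H_{t+1}$. This relation has at most $|\mathcal H_{t+1}|$ classes. Lemma 4(2) gives
$$|X_t|\le\gamma\,(|\mathcal H_{t+1}|-|\mathcal H_t|).$$
This also holds for empty $X_t$, since $r$ never decreases.

*Remaining words.* Apply Lemma 4(2) in the same way to the pool after round $T$, now with the Nerode congruence. The pool has at most $\gamma(n-|\mathcal H_{T+1}|)$ members.

The bounds for the last two groups telescope to at most $\gamma n$. □

**Theorem 1.** *Let $k\ge2$, $0<\varepsilon\le1$ and $0<\beta\le1/2$. Algorithm $L^\pi$ is $\varepsilon$-private. For every Moore or Mealy target with $n$ states and every teacher, its conjectures have at most $n$ states. With probability at least $1-\beta$ it makes at most*
$$280\,n\lceil\log k\rceil/\varepsilon$$
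*mistakes in all rounds together. Its first $T$ rounds take expected time polynomial in $T$, $n$, $k$, $m$ and $1/\beta$.*

*Proof.* Only the mistake bound remains. Every published configuration has $d\ge\log_k(1/\beta)$. If $n<2\log_k(1/\beta)$, then no word is open by Lemma 4(1), so all conjectures are correct.

Otherwise, put $B=4\gamma n$ and $K=\lceil2B/q\rceil$. The admission coins of successive mistakes are independent. If there are at least $K$ mistakes and no blind acceptance, then at most $B$ of the first $K$ coins succeed, by Lemma 7. The expected number of successes is at least $2B$. By the Chernoff bound, this event has probability at most
$$e^{-B/4}\le e^{-14\log(1/\beta)}\le\beta/2 .$$
Together with Lemma 6, the number of mistakes is at most $K-1\le2B/q$ with probability at least $1-\beta$. □

**Corollary 1.** *With a minimally adequate teacher, $L^\pi$ identifies the target with probability at least $1-\beta$, using $O(n\log k/\varepsilon)$ equivalence queries and time polynomial in $n$, $k$, $m$, $1/\varepsilon$ and $1/\beta$.* □

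**Corollary 2.** *Given a bound $n$ on the number of states, an $\varepsilon$-private PAC learner with membership queries achieves error at most $\alpha$ with probability at least $1-\beta$ from $O(n\log k/(\alpha\varepsilon))$ samples, under every distribution on words of length at most $m$. It outputs a machine with at most $n$ states in expected time polynomial in $n$, $k$, $m$, $1/\alpha$, $1/\varepsilon$ and $1/\beta$.*

*Proof.* Split the sample into two halves of size $M$. Run $L^\pi$ on the first half with confidence parameter $\beta/3$. The conjecture changes only when $r$ grows, so there are at most $n$ distinct conjectures. Output one of them with probability proportional to $e^{-\varepsilon f/2}$, where $f$ is its number of errors on the second half. This is the exponential mechanism [19]. A change in the second half changes each weight, and their sum, by a factor of at most $e^{\varepsilon/2}$. A change in the first half is covered by Lemma 5.

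If $n<2\log_k(3/\beta)$, all conjectures are correct. Otherwise $\log(n/\beta)=O(n\log k)$. Take $\alpha M$ to be at least eight times the bound of Theorem 1. The probability that this bound holds while all $M$ conjectures have error above $\alpha/4$ is at most $e^{-\alpha M/32}$, by comparison with a binomial variable.

On the second half, conjectures with error at most $\alpha/4$ have $f\le\alpha M/2$, and those with error above $\alpha$ have $f>3\alpha M/4$. By the Chernoff bound this fails with probability at most $ne^{-\alpha M/32}$. If it holds and a conjecture of the first kind exists, one of the second kind is output with probability at most $ne^{-\varepsilon\alpha M/8}$. These three terms sum to at most $2\beta/3$ for a suitable $M=O(n\log k/(\alpha\varepsilon))$. □

## 5 Demonstration

Let $\Gamma_1,\dots,\Gamma_\ell$ be unknown two-element subsets of $\Sigma$, and let the target accept $\Gamma_1\Gamma_2\cdots\Gamma_\ell$. Assume that $\ell$ is much larger than $d$. Initially $P=V=\{\langle\rangle\}$, and the conjecture rejects everything. The teacher has $2^\ell$ counterexamples, so waiting for one of them to become frequent is useless.

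For every counterexample $x$, however, $v_x$ is the suffix of length $\ell-2d$, and $Y_x=\Gamma_1\cdots\Gamma_{2d}$. All counterexamples approve the same candidates. Unless an acceptance is blind, one of these candidates is expanded by the time $\gamma d$ words have been admitted. The search then advances by more than $d$ states, at a cost of at most $\gamma$ admitted words per state. The new short prefix need not occur in any word that the teacher supplied.

## 6 Lower Bounds

A learner that knows $n$ and may ask exponentially many membership queries needs no counterexamples. A lower bound must therefore limit these queries. Throughout this section let $0<\varepsilon\le1$ and
$$T=\Big\lceil\frac{n\ln k}{720\,\varepsilon}\Big\rceil,\qquad \max\{64,k,n^2,T\}\le Q\le k^{n/120},\qquad \delta\le\frac{\varepsilon}{2Q}. \tag{4}$$

A learner is *$Q$-bounded* if it asks at most $Q$ membership queries in expectation, for every acceptor with at most $n$ states and all supplied words of length at most $n$. For a learner that works in rounds, we count the first $T$ rounds. Conjectures may be arbitrary functions, and computation is unrestricted. Every budget polynomial in $kn$ is covered by (4) once $n$ is large enough and $1/\varepsilon$ is polynomial in $kn$.

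**Hard Targets.** We place random tables behind combination locks of the kind used by Angluin [1]. Put
$$\ell=\lceil16\log_k(2Q)\rceil,\qquad g=\Big\lfloor\frac n{6\ell}\Big\rfloor,\qquad h=\Big\lfloor\frac{\ln Q}{2\varepsilon}\Big\rfloor .$$
By (4), $\ell\le20\log_kQ\le n/6$. Hence $g\ge n/(12\ell)\ge n\ln k/(240\ln Q)$. Also $h\ge\ln Q/(3\varepsilon)$, so $gh\ge T$.

Fix distinct letters $a,b$. For $0\le i<g$, *gadget* $i$ consists of a uniformly random word $w_i\in\Sigma^\ell$ and a uniformly random table $f_i:\{0,\dots,\ell-1\}\times\Sigma\to\{0,1\}$. All choices are independent. Define
$$\mathcal L(a^i\,b\,w_i\,a^j\,b\,\sigma)=f_i(j,\sigma),$$
and let $\mathcal L$ be $0$ on all other words. Let $W_i$ be the set of the $k\ell$ words displayed for gadget $i$. Their length is at most $g+2\ell+1\le n$.

An acceptor for $\mathcal L$ uses $g$ states to count $i$. Each gadget uses $\ell$ states to check $w_i$, $\ell$ states to count $j$, and $\ell$ states to read $\sigma$. With one accepting state and a sink, this makes $g(3\ell+1)+2\le n$ states.

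A conjecture *fits* gadget $i$ if it is wrong on at most a quarter of $W_i$.

**Lemma 8.** *Consider a run of a $Q$-bounded $(\varepsilon,\delta)$-private learner that publishes at most $T$ conjectures. Suppose that, outside at most $h$ fixed positions, the supplied words depend only on earlier conjectures and on gadgets other than $i$. Then some conjecture fits gadget $i$ with probability at most $Q^{-1/2}$, over the target and the learner's coins.*

*Proof.* First replace the words in the exceptional positions by the word $a$. Let $\mathcal L'$ be the target with $f_i$ replaced by zero. The modified run against $\mathcal L'$ is independent of $(w_i,f_i)$.

A fixed query lies in $W_i$ with probability at most $k^{-\ell}$. So the modified runs against $\mathcal L'$ and $\mathcal L$, with the same coins, differ with probability at most $Qk^{-\ell}$. By Hoeffding's inequality, a conjecture independent of the gadget fits it with probability at most $e^{-k\ell/8}\le k^{-\ell/8}$. The modified run against $\mathcal L$ therefore produces a fitting conjecture with probability at most
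$$Qk^{-\ell}+Tk^{-\ell/8}\le2Q\,k^{-\ell/8}\le\frac1{2Q}.$$

For each fixed target, restore the exceptional positions one at a time and apply privacy. Averaging over the target bounds the original probability by
$$\frac{e^{\varepsilon h}}{2Q}+\delta\,\frac{e^{\varepsilon h}-1}{e^\varepsilon-1}\le e^{\varepsilon h}\Big(\frac1{2Q}+\frac\delta\varepsilon\Big)\le Q^{-1/2}.\qquad\square$$

**Theorem 2.** *Assume (4), and consider $Q$-bounded $(\varepsilon,\delta)$-private learners for acceptors with at most $n$ states.*

1. *For every such learner there are a target and a teacher for which, with probability at least $5/6$, all of the first $\lceil n\ln k/(720\varepsilon)\rceil$ rounds are mistakes. The teacher can be taken to be minimally adequate.*
2. *Let $\alpha\le1/8$. A PAC learner of this kind that achieves error at most $\alpha$ with probability at least $1/2$, for all targets and distributions, needs $\Omega(n\log k/(\alpha\varepsilon))$ samples.*

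*Proof.* (1) Divide the first $T$ rounds into at most $g$ phases of at most $h$ rounds. In phase $i$, the teacher supplies the first word of $W_i$ on which the conjecture is wrong. If there is none, it supplies $a$.

Apply Lemma 8 to the run up to the end of phase $i$. A conjecture of that phase fits gadget $i$ with probability at most $Q^{-1/2}$. So every round is a mistake, except with probability $gQ^{-1/2}\le1/6$. By averaging, this holds for some fixed target.

A minimally adequate teacher can follow the same strategy until the current $W_i$ contains no counterexample. The bound therefore holds for that teacher as well.

(2) With probability $8\alpha$, draw a uniformly random index $(i,j,\sigma)$ and supply the corresponding word of $W_i$. Otherwise supply $a$. A conjecture with error at most $\alpha$ fits at least half of the gadgets. Hence, for some $i$, the output fits gadget $i$ with probability at least $1/4$.

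Suppose that the sample size is at most $gh/(128\alpha)$. The expected number of samples in $W_i$ is at most $h/16$, so this number exceeds $h$ with probability at most $1/16$. The indices are independent of the target. Conditioning on them and applying Lemma 8, the output fits gadget $i$ with probability at most $1/16+Q^{-1/2}<1/4$. This is a contradiction, so the sample size exceeds $gh/(128\alpha)\ge T/(128\alpha)$. □

An acceptor can be read as a Mealy machine that outputs the label of the state it enters. The same proof therefore applies to Mealy machines.

## 7 Weighted Automata

A weighted automaton with $n$ states over a field $\mathbb F$ computes
$$\mathcal L(a_1\cdots a_j)=\iota\, M_{a_1}\cdots M_{a_j}\,\omega,$$
where $\iota$ is a row vector, $\omega$ is a column vector, and the $M_a$ are $n\times n$ matrices. Let $\varphi_{\mathcal L}(u)\in\mathbb F^n$ be the row vector reached on $u$. Such automata are learnable in the MAT model [5]. To adapt $L^\pi$, we replace numbers of classes by dimensions.

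**Data Structure and Conjectures.** Let $V_0=\{\langle\rangle\}$, and let $r$ be the rank of the rows of $P$. Stability now means the following.

- **(S1)** The rows of $U$ lie in the span of the rows of $P$.
- **(S2)** Every linear relation among rows of words in $I$ persists when the same letter is appended to all words.

If $\sum_u b_u\operatorname{row}(u)=0$ but $\sum_u b_u\mathcal L(uav)\ne0$, rule 2 adds $av$ to $V$. This increases the rank of the rows of $U$, so the bounds on the rule applications remain valid.

The state space of $\mathcal H$ is the span of the rows, and $|\mathcal H|=r$ is its dimension. The letter $a$ acts as the linear map that sends $\operatorname{row}(u)$ to $\operatorname{row}(ua)$ for $u\in I$. The initial vector is $\operatorname{row}(\langle\rangle)$, and the output is the coordinate of $\langle\rangle$. Again $\mathcal H$ reaches $\operatorname{row}(u)$ on $u\in U$. So (1) holds, and for each $v$ the value $\mathcal H(uv)$ is a linear function of $\operatorname{row}(u)$. Open words, approval, Vote and Algorithm 1 are unchanged.

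**Correctness and Complexity.** Lemma 1 holds verbatim. A map $\varphi$ from $U$ to a vector space *explains* $x$ if every linear relation among the vectors $\varphi(u)$

- **(a)** holds among the rows,
- **(b)** persists when a letter is appended, provided it involves only words of $I$, and
- **(c)** holds among the values $\mathcal L(uv_x)$.

The map $\varphi_{\mathcal L}$ explains every open word. If $x$ is settled in a later configuration with conjecture $\mathcal H'$, then $\mathcal L(uv_x)=\mathcal H'(uv_x)$ is linear in the later row of $u$. As in Lemma 2, that row map and all subsequent ones explain $x$.

**Lemma 9.** *Lemma 4 holds for weighted automata, with $\dim\operatorname{span}\varphi_{\mathcal L}(P)$ in part 1 and $\dim\operatorname{span}\varphi(U)$ in part 2 in place of the numbers of classes.*

*Proof.* Let $\varphi$ explain $x$, let $cz\in Y_x$, and let $c$ have depth $j\ge1$. Suppose that $\varphi(c)=\sum_i b_i\varphi(c_i)$ with all $c_i\in P_j$. By (b), $\varphi(cz)=\sum_i b_i\varphi(c_iz)$.

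By (a) and (c), the same relation holds for $e(u)=\mathcal L(uv_x)-\mathcal H(uv_x)$. Since $e(cz)\ne0$, some $c_iz$ lies in $Y_x$. By Lemma 1, this $c_i$ has depth $j$. In particular, $\varphi(c)\notin\operatorname{span}\varphi(P_{j-1})$. Taking $\varphi=\varphi_{\mathcal L}$ proves part 1.

For part 2, put $n_j=\dim\operatorname{span}\varphi(P_j)$. By (a), $n_0\ge|\mathcal H|$. Fix $j$ with $d<j\le2d$. Choose words of $P_{j-1}$ whose images form a basis of $\operatorname{span}\varphi(P_{j-1})$. Extend them by $n_j-n_{j-1}$ words of $P_j$ to a basis of $\operatorname{span}\varphi(P_j)$. By the argument above, every $x\in X$ approves one of the added words. Hence $|X|\le\gamma d\,(n_j-n_{j-1})$, and summing over $j$ finishes the proof. □

The proofs of Lemmas 5–7, Theorem 1 and the corollaries use the automaton model only through Lemmas 2 and 4 and the bounds on Stabilize. The one change is that $r$ may be zero, so Corollary 2 chooses among at most $n+1$ conjectures.

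**Theorem 3.** *Theorem 1 and Corollaries 1 and 2 hold for weighted automata with $n$ states over any field, with weighted automata as conjectures and field operations counted at unit cost.* □

A decision tree with $S$ leaves on $\nu$ Boolean variables is a sum of at most $S$ products of literals. The same is true of a polynomial over $\mathbb F_2$ with $S$ monomials. Each product is computed by a weighted automaton with $\nu+1$ states [5].

**Corollary 3.** *With membership queries, such decision trees and polynomials can be learned $\varepsilon$-privately in expected polynomial time, with weighted automata as conjectures. With probability at least $1-\beta$, the learner makes $O(S\nu/\varepsilon)$ mistakes against any teacher.* □

## 8 Conclusion

A learner can make all its conjectures almost independent of every single counterexample and still run in expected polynomial time. For query budgets in the range (4), this costs $\Theta(n\log k/\varepsilon)$ counterexamples. The upper bound rests on two consequences of lazy search. An approved expansion reaches many new states, and a counterexample that is settled without being exhausted is accounted for by growth of the conjecture.

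We have optimized only the number of counterexamples. The polynomial bound on membership queries is large, and $L^\pi$ has not been evaluated experimentally. It remains open how few membership queries suffice for a private learner with $O(n\log k/\varepsilon)$ equivalence queries.
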